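# Spatial Depth Weighting Is Invertible, with a Sharp Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-weighted likelihood methods replace a distribution $F$ by the distribution $TF$ obtained on weighting each point by its spatial depth in $F$. We ask what is lost in this replacement. We prove that $T$ is a bijection of the set of all probability measures on a Euclidean or separable Hilbert space. If two distributions are at total variation distance $\varepsilon$, their weighted versions are at least a constant multiple of $\varepsilon^2/\log(8/\varepsilon)$ apart in total variation, squared Hellinger distance and Kullback–Leibler divergence. The constant is free of the dimension, and the order is sharp in every dimension above one. On the line, the logarithm disappears for total variation. Probabilities under $F$ can be estimated from a sample of $TF$ at the parametric rate up to logarithmic factors. In contrast, halfspace depth weighting is not injective, even on spherically symmetric distributions with positive densities.

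**Keywords:** Spatial depth; Weighted empirical likelihood; Identifiability; Pinsker inequality; Biased sampling

## 1 Introduction

Weighting observations by their depth is a standard way to limit the influence of outlying data, as in the depth-weighted means studied by Zuo, Cui and He [18]. Glenn and Zhao [4] considered weighted empirical likelihood, and Jiang et al. [7] chose its weights by a depth function. Sang, Dang and Zhao [14] carried the idea to the jackknife empirical likelihood of Jing, Yuan and Zhou [8], using the spatial depth $D$ of Vardi and Zhang [17] and Serfling [15]. Their weighted jackknife empirical likelihood (WJEL) ratio is a Kullback–Leibler divergence from the weights $\omega_{ni}\propto D(X_i;F_n)$. Its reference distribution is therefore not the empirical distribution $F_n$ but $TF_n$, where

$$
TF(dx)=\frac{D(x;F)\,F(dx)}{\int D(y;F)\,F(dy)}. \tag{1}
$$

Can two different distributions have the same weighted version? If not, how close can their weighted versions be? We have not found these questions in the literature. A known positive weight can simply be divided out, as in classical biased sampling (Gill, Vardi and Wellner [3]). The weight in (1), however, depends on the unknown $F$ and can be arbitrarily small.

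The closest results concern the depth function itself. Koltchinskii [10] showed that the spatial rank function determines a distribution on $\mathbb R^d$, and González-Sanz and Konen [6] recently proved the same for the spatial depth. Nagy [12] showed that the halfspace depth lacks this property. Gnettner, Yeon and Kokoszka [5] obtained a dimension-free rate for estimating the spatial depth from an unweighted sample. These results do not apply to (1), where only the product of the depth and the distribution is given.

Inverting (1) is a nonlinear version of the kernel scaling problem $w(x)\int K(x,y)w(y)\,G(dy)=1$; see Karlin and Nirenberg [9] and Nussbaum [13]. The usual uniqueness argument bounds the ratio of two solutions, using order preservation and homogeneity. Here solutions may be unbounded, and our halfspace example shows that those two properties do not suffice.

In this paper we prove that $T$ is a bijection, with no condition on moments, atoms, support or dimension, and we find the exact order of its worst-case contraction. The main tool is a monotonicity inequality for depth weighting, which comes from writing a certain quadratic form as a sum of squares.

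Section 2 states the main results. Section 3 gives examples and the comparison with halfspace depth, and Section 4 lists open questions. The proofs are collected in the Appendix.

## 2 Methodology

### 2.1 The depth-weighted distribution

Let $\mathbb H$ be a real separable Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$ with norm $|\cdot|$. Let $\mathcal P$ be the set of its Borel probability measures. Put $S(x)=x/|x|$ for $x\ne0$ and $S(0)=0$. We write $\|\sigma\|$ for the total variation norm of a signed measure, and $\delta_x$ for the unit mass at $x$.

**Definition 2.1.** For a finite positive measure $\mu$, let

$$
R_\mu(x)=\int S(x-y)\,\mu(dy),\qquad D_\mu(x)=\|\mu\|-|R_\mu(x)|,\qquad W\mu(dx)=D_\mu(x)\,\mu(dx).
$$

The *depth-weighted distribution* of $F\in\mathcal P$ is $TF=WF/\|WF\|$.

For $F\in\mathcal P$, the function $D_F$ is the spatial depth. Lemma 5.1 shows that $\|WF\|>0$.

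**Theorem 2.1.** *The map $T$ is a bijection of $\mathcal P$ onto itself and a homeomorphism in total variation. The measures $F$ and $TF$ have the same null sets.*

*Moreover, for $G\in\mathcal P$ and $\eta>0$, the iteration*

$$
w\longmapsto \frac1{\eta+D_{wG}}, \tag{2}
$$

*started at $w\equiv1/\eta$, converges uniformly to a function $w_\eta$. As $\eta\downarrow0$, the measure $w_\eta G/\|w_\eta G\|$ converges to $T^{-1}G$ in total variation.*

### 2.2 A Pinsker inequality for depth-weighted likelihood

For $G,G'\in\mathcal P$, write $\mathrm{TV}(G,G')=\frac12\|G-G'\|$ and $H^2(G,G')=\frac12\int(\sqrt{dG}-\sqrt{dG'})^2$. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence. Recall that $H^2\le\mathrm{TV}$ and $2H^2\le\mathrm{KL}$.

**Theorem 2.2.**

*(i) In every dimension, if $\mathrm{TV}(F,F')=\varepsilon>0$, then*

$$
H^2(TF,TF')\ \ge\ 10^{-5}\,\frac{\varepsilon^2}{\log(8/\varepsilon)}. \tag{3}
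$$

*The same lower bound therefore holds for $\mathrm{TV}(TF,TF')$ and $\mathrm{KL}(TF\,\|\,TF')$.*

*(ii) There are absolute constants $C,\varepsilon_0>0$ with the following property. If $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, there are finitely supported $F,F'$ with $\mathrm{TV}(F,F')\ge\varepsilon$ and*

$$
\mathrm{TV}(TF,TF')+\mathrm{KL}(TF\,\|\,TF')\le C\,\frac{\varepsilon^2}{\log(8/\varepsilon)}.
$$

*(iii) If $d=1$ and $\mathrm{TV}(F,F')=\varepsilon$, then $\mathrm{TV}(TF,TF')\ge\varepsilon^2/1800$. The order $\varepsilon^2$ is attained.*

Without weighting, Pinsker's inequality gives $\mathrm{KL}\ge2\varepsilon^2$. For $d\ge2$, the worst-case price of spatial depth weighting is thus exactly one logarithm. We have not optimized the constants.

**Remark 2.1.** For distinct observations with jackknife pseudo-values $\hat V_i(\theta)$, the WJEL ratio of [14] is

$$
l(\theta)=2n\inf\Big\{\mathrm{KL}(TF_n\,\|\,p):\ \sum_i p_i\hat V_i(\theta)=0\Big\},
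$$

where $p$ ranges over distributions on the sample. By Theorem 2.1, each candidate $p$ equals $Tq$ for exactly one distribution $q$ on the sample. The criterion $q\mapsto\mathrm{KL}(TF_n\,\|\,Tq)$ vanishes only at $q=F_n$, and (3) says how fast it grows. At the population level, minimizing $\mathrm{KL}(TF\,\|\,TF_\theta)$ over $\theta$ is Fisher consistent in every identifiable model $\{F_\theta\}$.

### 2.3 Recovery from a weighted sample

Suppose that $Y_1,\dots,Y_n$ are independent draws from $TF$, with empirical distribution $G_n$. Theorem 2.1 makes the estimator $\hat F_n=T^{-1}G_n$ well defined, and it involves no tuning parameter.

**Theorem 2.3.** *There are absolute constants $C,c>0$ such that the following hold for all $n\ge2$.*

*(i) For every $d$, every $F\in\mathcal P$ and every measurable $\phi:\mathbb H\to[-1,1]$,*

$$
\mathbb E\Big|\int\phi\,d\hat F_n-\int\phi\,dF\Big|\le C\,\frac{(\log n)^{3/2}}{\sqrt n}.
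$$

*(ii) If $d\ge2$, there is a Borel set $A_n$ such that every estimator $\hat\theta=\hat\theta(Y_1,\dots,Y_n)$ satisfies*

$$
\sup_{F\in\mathcal P}\mathbb E\,|\hat\theta-F(A_n)|\ge c\sqrt{\frac{\log n}{n}}.
$$

**Remark 2.2.** The proofs of Theorems 2.1, 2.2(i) and 2.3(i) use only that $S(x-y)$ is a measurable, antisymmetric, Hilbert space valued kernel of norm at most one. These results therefore also hold for the kernelized spatial depth of Chen et al. [2], on any measurable space with a measurable feature map into a separable Hilbert space.

## 3 Examples

**Example 3.1 (Continuous distributions on the line).** Here $D_F=2\min(F,1-F)$. The distribution function of $TF$ equals $2F^2$ below the median and $1-2(1-F)^2$ above it. Inversion amounts to taking a square root in each tail.

**Example 3.2 (Point contamination).** Let $F=\delta_0$ and $F'=(1-\varepsilon)\delta_0+\varepsilon\delta_x$ with $x\ne0$. Under $F'$ the two points have depths $1-\varepsilon$ and $\varepsilon$, so

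$$
\mathrm{TV}(TF,TF')=\frac{\varepsilon^2}{\varepsilon^2+(1-\varepsilon)^2}\le2\varepsilon^2 .
$$

Weighting suppresses this contamination quadratically. By Theorem 2.2, no change in a distribution is suppressed more strongly, apart from a logarithmic factor.

**Example 3.3 (The source of the logarithm).** Place points of the plane on $L$ widely separated scales. A discrepancy in the outer masses affects the depth of inner points only through its total and its resultant vector. At the next scale, a change of mass of size $\gamma$ can cancel this effect. If the new point lies in a direction nearly orthogonal to the resultant, the squared length of the resultant falls by only $O(\gamma^2)$.

We may therefore take $\gamma\asymp L^{-1/2}$ and hide a total change of order $\sqrt L$. This is the familiar mechanism by which successive projections onto suitably chosen lines trace a long path. Lemma 5.4 gives the exact construction.

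Invertibility is not shared by all depth functions. For the halfspace depth it fails trivially when a set of positive mass has depth zero. It also fails when no such set exists.

**Theorem 3.1.** *There are two distinct spherically symmetric distributions on $\mathbb R^3$, with positive densities and everywhere positive halfspace depths, whose halfspace-depth-weighted distributions coincide.*

The two distributions have different depth functions, so this phenomenon is distinct from that in [12].

## 4 Conclusion

Spatial depth weighting loses no identifiability, and every distribution is the weighted version of exactly one other. In dimension two and above, the worst-case loss in Pinsker's inequality is one logarithmic factor. The following questions remain open.

- The bounds in Theorem 2.3 differ by a factor $\log n$. We have not determined the exact minimax rate.
- We do not know whether weighting by simplicial or projection depth is injective.

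## 5 Appendix

We use the following notation.

1. $\kappa=1-1/\sqrt2$, and $C,c$ are absolute positive constants that may change from line to line.
2. For finite measures $G,G'$ with densities $g,g'$ relative to a common measure, $\Delta^2(G,G')=\int(g-g')^2/(g+g')$, with $0/0=0$.

We have $\Delta^2(G,G')\le\|G-G'\|$, and $\Delta^2\le4H^2$ for probability measures. The triangle inequality gives

$$
0\le D_\mu\le\|\mu\|,\qquad D_{a\mu}=aD_\mu\ \ (a>0),\qquad D_{\mu+\nu}\ge D_\mu+D_\nu,\qquad |D_\mu-D_\nu|\le2\|\mu-\nu\|.
$$

Hence $D_\mu$ is increasing in $\mu$, and $D_\mu(x)\ge\mu\{x\}$. The map $W$ is norm continuous and homogeneous of degree two. For nonzero $\mu,\nu$ we also have

$$
\mathrm{TV}\big(\mu/\|\mu\|,\ \nu/\|\nu\|\big)\le\|\mu-\nu\|/\|\mu\|. \tag{4}
$$

**Lemma 5.1.** *For every Borel set $A$, $W\mu(A)\ge\kappa\,\mu(A)^2$. In particular, $\kappa\|\mu\|^2\le\|W\mu\|\le\|\mu\|^2$, and $\mu(D_\mu\le t)\le t/\kappa$ for $t\ge0$.*

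**Proof.** Restricting $\mu$ to $A$ lowers the depth. By homogeneity, it is thus enough to treat $A=\mathbb H$ and $\mu=F\in\mathcal P$. Let $X,X'$ be independent with law $F$, and let $e=S(R_F)$. By antisymmetry,

$$
\mathbb E|R_F(X)|=\tfrac12\mathbb E\langle e(X)-e(X'),S(X-X')\rangle\le\tfrac12\big(\mathbb E|e(X)-e(X')|^2\big)^{1/2}\le1/\sqrt2 .
$$

For the last claim, take $A=\{D_\mu\le t\}$ and use $W\mu(A)\le t\mu(A)$. ∎

For $F\in\mathcal P$, put $\mu_F=F/\|WF\|^{1/2}$. By Lemma 5.1 and (4),

$$
W\mu_F=TF,\qquad 1\le\|\mu_F\|<2,\qquad \mathrm{TV}(F,F')\le\|\mu_F-\mu_{F'}\|. \tag{5}
$$

The next lemma is the main step.

**Lemma 5.2.** *Let $\mu,\nu$ be finite measures, let $\lambda=\mu+\nu$, and let $u=d(\mu-\nu)/d\lambda\in[-1,1]$. Put*

$$
Q=\int u\,d(W\mu-W\nu),\qquad J^2=\int_0^1 2s\,\lambda(|u|>s)^2\,ds .
$$

*Then*

$$
(\|\mu\|-\|\nu\|)^2\le4Q,\qquad \kappa^2J^2\le4Q,\qquad \int u^2\,d(W\mu+W\nu)\le144\,Q. \tag{6}
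$$

**Proof.** *Step 1: an exact linearization.* The densities of $\mu$ and $\nu$ relative to $\lambda$ are $f=(1+u)/2$ and $g=(1-u)/2$. Define

$$
e(x)=\frac{f(x)R_\mu(x)+g(x)R_\nu(x)}{f(x)|R_\mu(x)|+g(x)|R_\nu(x)|},\qquad K(x,y)=1-\langle e(x),S(x-y)\rangle,
$$

with $e(x)=0$ if the denominator vanishes. Then $|e|\le1$, $0\le K\le2$, and

$$
f|R_\mu|-g|R_\nu|=\langle e,\,fR_\mu-gR_\nu\rangle .
$$

Since $f(x)f(y)-g(x)g(y)=\{u(x)+u(y)\}/2$, we obtain

$$
\frac{d(W\mu-W\nu)}{d\lambda}(x)=\frac12\int K(x,y)\{u(x)+u(y)\}\,\lambda(dy). \tag{7}
$$

We also have

$$
\int K(x,y)\,\lambda(dy)\ge D_\lambda(x)\ge D_\mu(x)+D_\nu(x)\ge\frac{d(W\mu+W\nu)}{d\lambda}(x). \tag{8}
$$

*Step 2: a sum of squares.* Write $u,e$ for the values at $x$ and $u',e'$ for the values at $y$. Put

$$
S=S(x-y),\quad K=K(x,y),\quad K'=K(y,x),\quad t=\langle e,e'\rangle,\quad m=\min(|u|,|u'|).
$$

Double integrals are taken with respect to $\lambda\otimes\lambda$. Note that $J^2=\iint m^2$.

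For fixed $(x,y)$, add components in three new orthogonal directions to turn $S,e,e'$ into unit vectors $\tilde S,\tilde e,\tilde e'$ with the same mutual inner products. The vectors $\xi=\tilde S-\tilde e$ and $\xi'=\tilde S+\tilde e'$ satisfy

$$
|\xi|^2=2K,\qquad|\xi'|^2=2K',\qquad\langle\xi,\xi'\rangle=K+K'-1-t .
$$

Consequently,

$$
\Theta:=u^2K+u'^2K'+uu'(K+K'-1-t)=\tfrac12|u\xi+u'\xi'|^2\ge0 .
$$

Multiplying (7) by $u$, integrating and symmetrizing gives

$$
4Q=\iint\{u^2K+u'^2K'+uu'(K+K')\}=\iint\Theta+\Big(\int u\,d\lambda\Big)^2+\Big|\int ue\,d\lambda\Big|^2. \tag{9}
$$

This proves the first inequality in (6), and shows that $\iint\Theta\le4Q$.

*Step 3: pairs of equal sign.* If $uu'>0$, then

$$
\sqrt{2\Theta}=\big|(u+u')\tilde S-(u\tilde e-u'\tilde e')\big|\ge|u|+|u'|-\big||u|-|u'|\big|-m|\tilde e-\tilde e'|=m\big(2-\sqrt{2-2t}\big)\ge0 .
$$

For any Borel set $A$,

$$
\iint_{A\times A}(2-2t)=2\lambda(A)^2-2\Big|\int_Ae\,d\lambda\Big|^2\le2\lambda(A)^2 .
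$$

Minkowski's inequality then gives

$$
\iint_{A\times A}\big(2-\sqrt{2-2t}\big)^2\ge(2-\sqrt2)^2\lambda(A)^2=4\kappa^2\lambda(A)^2 .
$$

Apply this to $A=\{u>s\}$ and to $A=\{u<-s\}$, and integrate against $2s\,ds$. We get

$$
2\iint\Theta\ge4\kappa^2\int_0^12s\,\{\lambda(u>s)^2+\lambda(u<-s)^2\}\,ds\ge2\kappa^2J^2 .
$$

This proves the second inequality in (6).

*Step 4.* If $|u|\le|u'|$, then $|u|\sqrt K\le\sqrt2\,m$. Otherwise, the triangle inequality gives $|u|\sqrt K\le\sqrt\Theta+|u'|\sqrt{K'}\le\sqrt\Theta+\sqrt2\,m$. By (8),

$$
\Big(\int u^2\,d(W\mu+W\nu)\Big)^{1/2}\le\Big(\iint u^2K\Big)^{1/2}\le2\sqrt Q+\sqrt2\,J\le\Big(2+\frac{2\sqrt2}\kappa\Big)\sqrt Q\le12\sqrt Q. \qquad∎
$$

**Lemma 5.3.** *For all finite measures $\mu,\nu$ and all $0<\tau<1$,*

$$
\|\mu-\nu\|\le\tau\|\mu+\nu\|+60\,\Delta(W\mu,W\nu)\sqrt{\log(1/\tau)} .
$$

**Proof.** Write $\Delta=\Delta(W\mu,W\nu)$. The Cauchy–Schwarz inequality and (6) give $Q\le12\sqrt Q\,\Delta$. Hence $\sqrt Q\le12\Delta$ and $J\le24\Delta/\kappa$. A second use of Cauchy–Schwarz gives

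$$
\|\mu-\nu\|=\int_0^1\lambda(|u|>s)\,ds\le\tau\|\lambda\|+J\Big(\int_\tau^1\frac{ds}{2s}\Big)^{1/2}.
$$

It remains to note that $24/(\kappa\sqrt2)<60$. ∎

**PROOF OF THEOREM 2.1.** Letting $\tau\downarrow0$ in Lemma 5.3 shows that $W$ is injective. By (5), so is $T$.

For surjectivity we regularize the equation and pass to the limit, as in the theory of monotone operators [11]. For linear kernels, the regularized equation is the quadratic vector equation of [1] on the imaginary axis.

Fix $G\in\mathcal P$ and $\eta>0$. Consider the measurable functions with values in $[(\eta+\eta^{-1})^{-1},\eta^{-1}]$. They form a complete space under Thompson's metric $\sup|\log(w/w')|$ [16]. The map (2) sends this space into itself, since $0\le D_{wG}\le1/\eta$.

If $w$ and $w'$ are at distance $s$, then monotonicity and homogeneity give $e^{-s}D_{w'G}\le D_{wG}\le e^sD_{w'G}$. For $0<z\le1/\eta$,

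$$
\frac{d\log(\eta+z)}{d\log z}=\frac z{\eta+z}\le\frac1{1+\eta^2}.
$$

So (2) is a strict contraction, and its iterates converge uniformly to a fixed point $w_\eta$.

The measure $\mu_\eta=w_\eta G$ satisfies $\eta\mu_\eta+W\mu_\eta=G$. Lemma 5.1 gives $\|\mu_\eta\|<2$, and therefore $\|W\mu_\eta-G\|\le2\eta$. By Lemma 5.3,

$$
\limsup_{\eta,\eta'\downarrow0}\|\mu_\eta-\mu_{\eta'}\|\le4\tau\quad\text{for every }\tau\in(0,1).
$$

Thus $\mu_\eta$ converges in norm to a finite measure $\mu$. By continuity $W\mu=G$, so $T(\mu/\|\mu\|)=G$.

The map $T$ is continuous because $W$ is continuous and $\|WF\|\ge\kappa$. Its inverse is continuous by Lemma 5.3 and (5). The claim about null sets follows from $\kappa F(A)^2\le WF(A)\le F(A)$. ∎

**Lemma 5.4.** *Let $d\ge2$ and let $L\ge2$ be even. Put $P=2^{L+2}-1$ and $N=P^3$. There are finitely supported $F,F'\in\mathcal P$ and a set $A$ such that*

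$$
|F(A)-F'(A)|\ge\frac{\sqrt L}{12N},\qquad\mathrm{TV}(TF,TF')\le\frac9{N^2},\qquad\mathrm{KL}(TF\,\|\,TF')\le\frac{81}{N^2}.
$$

**Proof.** We work in a two-dimensional subspace. Let $\gamma=1/(3\sqrt L)$. Define $p_0=q_1=2$, $p_1=q_0=1$ and

$$
p_k=2^k+(-1)^k\gamma/2,\qquad q_k=2^k-(-1)^k\gamma/2\qquad(2\le k\le L+1).
$$

Both sequences sum to $P$.

*Step 1: the directions.* Take a unit vector $e_0$ and put $e_1=-e_0$. Given unit vectors $e_0,\dots,e_k$, let

$$
h_k=\sum_{j<k}p_j(1+\langle e_j,e_k\rangle),\qquad h'_k=\sum_{j<k}q_j(1+\langle e_j,e_k\rangle),\qquad z_k=\sum_{j<k}(p_j-q_j)e_j .
$$

Then $h_0=h_1=h_0'=h_1'=0$ and $z_2=2e_0$. We choose $e_2,\dots,e_{L+1}$ in turn so that

$$
p_k(p_k+h_k)=q_k(q_k+h_k'). \tag{10}
$$

This equation is equivalent to

$$
\langle z_k,e_k\rangle=-\sum_{j<k}(p_j-q_j)-(-1)^k\gamma\Big(2+\frac{h_k+h'_k}{2^{k+1}}\Big).
$$

The sum on the right is $0$ or $\gamma$, and $0\le h_k+h_k'\le4(2^k-1)$. So the right side is a continuous function of $e_k$, bounded in absolute value by $5\gamma$.

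If $|z_k|\ge5\gamma$, the intermediate value theorem on the unit circle provides a solution $e_k$. It satisfies $|\langle z_k,e_k\rangle|\le5\gamma$, and hence $|z_{k+1}|^2\ge|z_k|^2-10\gamma^2$. By induction, $|z_k|^2\ge4-10L\gamma^2=26/9>25\gamma^2$ throughout, so all the choices can be made.

*Step 2: the measures.* Let $v=\sum_kp_ke_k$ and $v'=\sum_kq_ke_k$. Let $a,b$ be the positive solutions of

$$
a(a+P-|v|)=N^2=b(b+P-|v'|).
$$

Both lie in $[N-P,N]$. For $0<\rho<1$, put $x_k=\rho^ke_k$ and

$$
\mu=a\delta_0+\sum_kp_k\delta_{x_k},\qquad\nu=b\delta_0+\sum_kq_k\delta_{x_k}.
$$

Since $R_\mu(0)=-v$ and $R_\nu(0)=-v'$, we have $W\mu\{0\}=W\nu\{0\}=N^2$.

As $\rho\downarrow0$, $R_\mu(x_k)\to I_ke_k-v_k$, where $I_k=a+\sum_{j>k}p_j$ and $v_k=\sum_{j<k}p_je_j$. Hence $D_\mu(x_k)\to p_k+h_k-r_k$, where

$$
0\le r_k:=|I_ke_k-v_k|-\big(I_k-\langle e_k,v_k\rangle\big)\le\frac{|v_k|^2}{2(I_k-|v_k|)}\le\frac{P^2}{2(N-2P)}\le\frac1P .
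$$

The same calculation applies to $\nu$. In the limit of $\|W\mu-W\nu\|$, the main terms cancel for $k\ge2$ by (10), and contribute $3$ each for $k=0,1$. The remainders contribute at most $2$ in total. We can therefore fix $\rho$ so that $\|W\mu-W\nu\|\le9$.

*Step 3: the distances.* Let $F=\mu/\|\mu\|$ and $F'=\nu/\|\nu\|$. Since $\|W\mu\|\ge N^2$, (4) gives the bound on $\mathrm{TV}(TF,TF')$.

Let $\alpha_i$ and $\beta_i$ be the masses of the atoms of $W\mu$ and $W\nu$. Each $\beta_i$ is at least $1$, because $D_\nu(x)\ge\nu\{x\}\ge1$ at every atom. Two applications of $\log z\le z-1$ give

$$
\|W\mu\|\,\mathrm{KL}(TF\,\|\,TF')\le\sum_i\Big(\alpha_i\log\frac{\alpha_i}{\beta_i}-\alpha_i+\beta_i\Big)\le\sum_i\frac{(\alpha_i-\beta_i)^2}{\beta_i}\le81 .
$$

Finally, if $\|\mu\|\le\|\nu\|$, let $A=\{x_k:k\ge2\text{ even}\}$. Then

$$
F(A)-F'(A)\ge\frac{\mu(A)-\nu(A)}{\|\nu\|}\ge\frac{L\gamma/2}{2N}=\frac{\sqrt L}{12N}.
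$$

If $\|\mu\|>\|\nu\|$, use the odd indices $k\ge3$ instead. ∎

**PROOF OF THEOREM 2.2.** (i) Apply Lemma 5.3 to $\mu_F,\mu_{F'}$ with $\tau=\varepsilon/8$. By (5) and $\Delta\le2H$,

$$
\varepsilon\le\varepsilon/2+120\,H(TF,TF')\sqrt{\log(8/\varepsilon)} .
$$

Since $240^2<10^5$, this gives (3).

(ii) The numbers $\varepsilon_L=\sqrt L/(12N)$ in Lemma 5.4 decrease to zero along even $L$, with bounded consecutive ratios. Also $\log(8/\varepsilon_L)\le CL$. Hence $N^{-2}\le C\varepsilon_L^2/\log(8/\varepsilon_L)$. For $\varepsilon\le\varepsilon_2$, take the largest even $L$ with $\varepsilon_L\ge\varepsilon$.

(iii) Example 3.2 shows that the order is attained. For the lower bound, let $\mu=\mu_F$, $\nu=\mu_{F'}$ and $s^2=\|W\mu-W\nu\|=2\,\mathrm{TV}(TF,TF')$. We may assume $s>0$. By (5), it suffices to prove $\|\mu-\nu\|\le30s$. Since $Q\le s^2$, (6) gives $\big|\|\mu\|-\|\nu\|\big|\le2s$.

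*Half-lines.* On the line, $D_\mu(x)=\chi\big(\mu(-\infty,x)+\frac12\mu\{x\}\big)$, where $\chi(t)=2\min(t,\|\mu\|-t)$. For every open or closed half-line $I$,

$$
\min\{\mu(I),\|\mu\|/2\}^2\le\int_0^{\mu(I)}\chi(t)\,dt\le W\mu(I)\le\mu(I)^2. \tag{11}
$$

By reflection it is enough to check this for left half-lines. The middle inequality follows from the quantile transformation and Jensen's inequality on each atom, since $\chi$ is concave. The last follows from $\chi(t)\le2t$.

Applying (11) to both measures gives

$$
\min\{\mu(I),\|\mu\|/2\}\le\nu(I)+s,\qquad\min\{\nu(I^c),\|\nu\|/2\}\le\mu(I^c)+s .
$$

If either minimum equals its first entry, that inequality yields $\mu(I)-\nu(I)\le3s$. Otherwise the sum of the two inequalities does. By symmetry,

$$
|\mu(I)-\nu(I)|\le3s. \tag{12}
$$

*The tails.* Let $a$ and $b$ be medians of $\mu$ and $\nu$, and assume without loss of generality that $a\le b$. Let $M,M'$ be the distribution functions of $\mu,\nu$. By (11), the function $\Gamma=M^2-M'^2$ agrees on $(-\infty,a)$ with the distribution function of $W\mu-W\nu$. Its supremum norm and its variation there are at most $s^2$. In particular $|M-M'|\le s$ there.

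Let $x_0$ be the first point below $a$ at which $M+M'\ge s$, or $x_0=a$ if there is none. Then $|\mu-\nu|(-\infty,x_0)\le s$. If $x_0<a$, the atom at $x_0$ contributes at most $2s$.

On $[x_0,a)$ we have $M-M'=\Gamma/(M+M')$, and $1/(M+M')$ is decreasing and at most $1/s$. The variation of this product is at most $2s$. Thus $|\mu-\nu|(-\infty,a)\le5s$, and likewise $|\mu-\nu|(b,\infty)\le5s$.

*The centre.* By (12), each of the points $a,b$ contributes at most $6s$. If $a<b$, then (12) and the definition of a median show that $\mu(a,b)$ and $\nu(a,b)$ are both at most $\|\nu\|/2-\|\mu\|/2+3s\le4s$.

Adding the contributions gives $\|\mu-\nu\|\le(10+12+8)s=30s$. ∎

**PROOF OF THEOREM 2.3.** (i) Let $\mu=\mu_F$, $G=W\mu=TF$ and $\eta=n^{-1/2}$. Put

$$
w=1/\max(D_\mu,\eta),\qquad\tilde\mu=wG_n .
$$

Then $wG\le\mu$. By Lemma 5.1,

$$
\|\mu-wG\|\le\frac\eta\kappa,\qquad\int w^2dG\le\int w\,d\mu=\int_\eta^\infty\frac{\mu(D_\mu\le t)}{t^2}\,dt\le C\log n. \tag{13}
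$$

For every measurable $\psi$ with values in the unit ball of $\mathbb R$ or $\mathbb H$, the bias–variance decomposition therefore gives

$$
\mathbb E\Big|\int\psi\,d(\tilde\mu-\mu)\Big|^2\le C\,\frac{\log n}n. \tag{14}
$$

Taking $\psi=1$ and $\psi=S(x-\cdot)$ shows that $\mathbb E\{D_{\tilde\mu}(x)-D_\mu(x)\}^2\le C(\log n)/n$ for each fixed $x$.

Replacing one observation changes $\tilde\mu$ by at most $2\eta$ in norm. Also $|1/w-D_\mu|\le\eta$. Hence $r=D_{\tilde\mu}-1/w$ satisfies

$$
\mathbb E\{r(Y_1)^2\mid Y_1\}\le C\,\frac{\log n}n .
$$

Now $W\tilde\mu=(1+wr)G_n$, so by (13),

$$
\mathbb E\,\Delta^2(W\tilde\mu,G_n)\le\mathbb E\{w(Y_1)^2r(Y_1)^2\}\le C\,\frac{(\log n)^2}n .
$$

Let $\hat\mu=\mu_{\hat F_n}$, so that $W\hat\mu=G_n$. Its masses are measurable functions of the data, being limits of the iteration (2). We have $\|\hat\mu\|<2$ and $\mathbb E\|\tilde\mu\|<2$. Lemma 5.3 with $\tau=\eta$ gives

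$$
\mathbb E\|\hat\mu-\tilde\mu\|\le C(\log n)^{3/2}/\sqrt n .
$$

By (14), the same bound holds for $\mathbb E|\int\psi\,d(\hat\mu-\mu)|$ with $\psi=\phi$ and with $\psi=1$. Since $\|\mu\|\ge1$, the error in (i) is at most the sum of these two quantities.

(ii) We use Le Cam's two-point method. In Lemma 5.4, take the smallest even $L\ge2$ with $N^2\ge162n$. Then $N^2\le Cn$ and $L\ge c\log n$. The $n$-fold products of $TF$ and $TF'$ have Kullback–Leibler divergence at most $1/2$, so their total variation distance is at most $1/2$. Under one of the two distributions, any estimator therefore has risk at least

$$
\tfrac14|F(A)-F'(A)|\ge\frac{\sqrt L}{48N}\ge c\sqrt{\frac{\log n}n}. \qquad∎
$$

**PROOF OF THEOREM 3.1.** Let $\varphi$ be a positive convex function on $[0,\infty)$ that decreases to zero, with $\varphi(0)=1$ and $\varphi'$ locally absolutely continuous. Then $s\varphi''(s)$ is a probability density on $(0,\infty)$.

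Let $X$ be spherically symmetric in $\mathbb R^3$, with $|X|$ having this density. A coordinate of a uniform point on the unit sphere is uniform on $[-1,1]$. So the halfspace depth at radius $r$ is

$$
\mathbb P(X_1\ge r)=\frac12\int_r^\infty(s-r)\varphi''(s)\,ds=\frac{\varphi(r)}2 .
$$

The weighted distribution is spherically symmetric, with radial density proportional to $s\varphi(s)\varphi''(s)$. It thus suffices to find two distinct such functions $\varphi,\psi$ and a positive step function $q$ with

$$
\varphi''=q\psi,\qquad\psi''=q\varphi. \tag{15}
$$

Write $\alpha=-\varphi'$ and $\beta=-\psi'$. Call a state $(\varphi,\psi,\alpha,\beta)$ *admissible* if its entries are positive, $\varphi\alpha<\psi\beta$ and $\beta<\psi$. We claim that, starting from an admissible state, $q$ can be chosen on an interval of length greater than one so that:

- the value of $\psi$ at the end is less than half its value at the start;
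- the end state is admissible with the two functions interchanged.

First consider an idealized step. Apply an impulse in $q$ of mass $m<\alpha/\psi$. It changes the slopes to $\alpha_+=\alpha-m\psi$ and $\beta_+=\beta-m\varphi$. As $m\uparrow\alpha/\psi$, we have $\alpha_+\downarrow0$ and $\beta_+\downarrow\beta-\alpha\varphi/\psi>0$. Fix $m>0$ so that $\alpha_+(1+\psi/\beta_+)<\varphi$.

Then continue with $q=0$ for a length $\ell>1$ slightly smaller than $\psi/\beta_+$. This is possible because $\beta_+<\beta<\psi$. The end state is

$$
(\varphi-\ell\alpha_+,\ \psi-\ell\beta_+,\ \alpha_+,\ \beta_+).
$$

Its first entry exceeds $\alpha_+$, and its second entry is positive and as small as we wish. So it satisfies both requirements, with strict inequalities.

For the actual step, take $q=m/h$ on an interval of length $h$, followed by $q=h$ on an interval of length $\ell$. As $h\downarrow0$, the end state converges to the idealized one, so the claim holds for small $h$. All four entries are positive throughout the step: run backwards from the end state, they solve a linear system with nonnegative coefficients.

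Start from $(1,1,\frac14,\frac12)$ at radius zero and repeat the step, interchanging the two functions each time. This gives positive, convex, decreasing solutions of (15) on $[0,\infty)$, both tending to zero. They are distinct because their initial slopes differ. The corresponding densities on $\mathbb R^3$ are $\varphi''(|x|)/(4\pi|x|)$ and $\psi''(|x|)/(4\pi|x|)$, and both are positive. ∎
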